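# THE BASIC CONSTRAINT QUALIFICATION AND BEST CONSTRAINED APPROXIMATION BEYOND REFLEXIVE SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that, in a reflexive smooth Banach space, a convex inequality system satisfies the basic constraint qualification (BCQ) if and only if best approximations from its feasible set are characterized by multipliers. We replace both hypotheses on the space by one weaker condition on the largest subspace of the multiplier cone. We show that the equivalence holds for all systems only in reflexive smooth spaces. Among smooth spaces, we determine exactly when it holds for all finite affine systems with an abstract convex constraint, and when it holds for all systems on a given closed subspace. As applications, we prove the equivalence for systems on finite-dimensional subspaces of $L_1(\mu)$, with $\mu$ nonatomic and $\sigma$-finite, and we construct a smooth nonreflexive space in which it holds for all finite affine systems and for all systems on closed hyperplanes. In the dual of this space every line contains a norm-attaining functional.

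**Key words.** convex inequality system, basic constraint qualification, strong CHIP, best approximation, norm-attaining functional, James space

**AMS subject classifications.** Primary, 41A65; Secondary, 41A29, 46B20, 90C25

## 1. Introduction.

The BCQ and the strong conical hull intersection property (strong CHIP) allow a constrained best approximation to be recognized by means of multipliers. This paper is concerned with the spaces in which these conditions are also necessary. We consider the system

$$g_i(x)\le 0,\qquad i\in I, \tag{CIS}$$

where $I$ is arbitrary and the $g_i$ are continuous convex functions on a Banach space $X$. As in [11], $\sup_i g_i$ is assumed finite and continuous. Given a closed convex set $C\subseteq X$, let $K$ be the set of solutions of (CIS) in $C$, assumed nonempty.

In Hilbert spaces, necessity was established by Deutsch, Li, and Ward [2, 3] for finitely many linear constraints, and by Li and Jin [10] for finitely many differentiable convex ones. Li and Ng [11, Theorem 3.1] proved it for arbitrary systems when $X$ is reflexive and smooth. They also gave infinite systems for which it fails, in the plane with the $l_1$ norm and in every nonreflexive space [11, Example 3.1]. Later work widened the class of constraints, for instance to infinite families of convex sets [12], proper convex functions [13], and nonconvex functions [16]. As far as we know, the general results that deduce a constraint qualification from a characterization of best approximations have kept reflexivity and smoothness. This leaves the following question: How much of these two hypotheses is needed, in particular for the finite linear systems with which the subject began?

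Our main theorem (Theorem 3.1) replaces them by the condition that the largest subspace of the multiplier cone be *resolving* (Definition 2.2). This condition is automatic in reflexive smooth spaces. In section 3 we also prove three sharpness statements. The BCQ is necessary

- for all systems if and only if $X$ is reflexive and smooth;
- for all systems on a closed subspace $Y$ of a smooth space $X$ if and only if each functional in $Y^*$ has a norm-attaining extension to $X$;
- for all finite affine systems and all $C$ in a smooth space $X$ if and only if each line in $X^*$ contains a norm-attaining functional.

Section 4 applies the main theorem to $L_1(\mu)$. In section 5 we show that the last of the three conditions does not force reflexivity. More generally, for each $k\ge1$ we construct a smooth space with $\dim X^{**}/X=k$ in which the BCQ is necessary for all systems on closed subspaces of codimension $k$. The codimension cannot be lowered in that space.

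Nonreflexive spaces with many norm-attaining functionals have been studied before. These functionals may form a set with nonempty interior, even for a smooth norm [1]; see also [8]. It is also known that they may meet every two-dimensional subspace of the dual nontrivially (see the introduction of [17]), as happens when $X$ has an isometric predual of codimension one in $X^*$. Such a predual misses the lines parallel to it, however, and these lines are the difficulty addressed in section 5.

We close with notation. All spaces are real; a complex space is covered by taking real parts of functionals. We write $P_K(x)$ for the set of points of $K$ nearest to $x$, $N_Z(z)$ for the normal cone of a convex set $Z$ at $z$, and $\operatorname{cone}Z$ for the convex cone generated by $Z\cup\{0\}$. The annihilator of $Y$ is $Y^\perp$, and $t_+=\max\{t,0\}$. The duality map is

$$J(u)=\{x^*\in X^*:\ \langle x^*,u\rangle=\|u\|^2,\ \|x^*\|=\|u\|\}.$$

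Its range is the set $\mathrm{NA}(X)$ of norm-attaining functionals, and $X$ is smooth exactly when $J$ is single-valued. Lines and hyperplanes need not pass through the origin.

## 2. Preliminaries.

Fix $x_0\in K$. Let $D(x_0)$ be the union of the subdifferentials $\partial g_i(x_0)$ over all $i$ with $g_i(x_0)=0$. The multiplier cone and its largest subspace are

$$M(x_0)=N_C(x_0)+\operatorname{cone}D(x_0),\qquad L(x_0)=M(x_0)\cap(-M(x_0)).$$

One always has $M(x_0)\subseteq N_K(x_0)$. If $C$ lies in a translate of a subspace $Y$, then $Y^\perp\subseteq L(x_0)$.

DEFINITION 2.1 (see [11]). *The system* (CIS) *satisfies the BCQ relative to $C$ at $x_0$ if $N_K(x_0)=M(x_0)$. A family of closed convex sets containing $x_0$ has the strong CHIP at $x_0$ if each normal to its intersection at $x_0$ is a finite sum of normals to its members at $x_0$.*

For $z^*\in X^*$ put $\hat S_{z^*}=\{x:\langle z^*,x-x_0\rangle\le0\}$. The two linearizations of $K$ used in [11] can be written as

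$$K_S(x_0)=C\cap\big(x_0+\overline{\operatorname{cone}}(K-x_0)\big),\qquad K_L(x_0)=C\cap\bigcap_{z^*\in D(x_0)}\hat S_{z^*}.$$

Clearly $K\subseteq K_S(x_0)\subseteq K_L(x_0)$.

We shall use the criterion of Deutsch and Rubinstein (see [11, Proposition 2.2]):

$$x_0\in P_K(x)\iff J(x-x_0)\cap N_K(x_0)\ne\emptyset. \tag{2.1}$$

We also use the standard subdifferential rules for sums and finite maxima, and the following consequence of the Slater condition [18, sections 2.8 and 2.9]. If $g$ is continuous and convex, $g(x_0)=0$, and $g$ is negative somewhere on $C$, then

$$N_{C\cap\{g\le0\}}(x_0)=N_C(x_0)+\operatorname{cone}\partial g(x_0). \tag{2.2}$$

DEFINITION 2.2. *A linear subspace $L$ of $X^*$ is resolving if for each $z^*\in X^*$ there exists $u\in X$ such that*

$$J(u)\subseteq\{tz^*+l^*:\ t>0,\ l^*\in L\}. \tag{2.3}$$

PROPOSITION 2.1. (a) *A subspace containing a resolving subspace is resolving.*

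(b) *If $L$ is resolving, then $\mathrm{NA}(X)+L=X^*$. The converse holds when $X$ is smooth.*

(c) *If a closed subspace $Y$ of $X$ is reflexive and smooth, then $Y^\perp$ is resolving. In particular, all subspaces of $X^*$ are resolving when $X$ is reflexive and smooth.*

*Proof.* Part (a) is clear, and (b) holds because $\mathrm{NA}(X)$ is a cone and is the range of $J$. For (c), let $z^*\in X^*$. The duality map of $Y$ is single-valued and onto, so it sends some $u\in Y$ to $z^*|_Y$. Each element of $J(u)$ then restricts to $z^*|_Y$, and hence $J(u)\subseteq z^*+Y^\perp$. □

DEFINITION 2.3. *The system* (CIS) *is finite and nondegenerate if $I$ is finite and each $g_i$ either is affine or takes a negative value somewhere on $X$.*

No common Slater point is required here, and the points at which the $g_i$ are negative need not lie in $C$.

## 3. The BCQ and best constrained approximation in Banach spaces.

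Two lemmas precede the main theorem. The first is a form of the classical Fritz John alternative. The second supplies the systems used in the sharpness results.

LEMMA 3.1. *If a finite nondegenerate system fails the BCQ relative to $C$ at $x_0$, then $L(x_0)\neq\{0\}$.*

*Proof.* Let $I_0$ consist of the indices with $g_i(x_0)=0$ and $g_i\not\equiv0$. Each such $g_i$ takes a negative value, so $0\notin\partial g_i(x_0)$. If $I_0$ were empty, $K$ would coincide with $C$ near $x_0$ and the BCQ would hold. Thus we may put $g=\max_{i\in I_0}g_i$.

Near $x_0$, the set $K$ coincides with $C\cap\{g\le0\}$. Since the BCQ fails, (2.2) shows that $g\ge0$ on $C$. Hence $x_0$ minimizes $g$ on $C$, and

$$0=n^*+\sum_{i\in I_0}\lambda_iz_i^*$$

for some $n^*\in N_C(x_0)$, $z_i^*\in\partial g_i(x_0)$, and $\lambda_i\ge0$ with $\sum\lambda_i=1$. If $\lambda_j>0$, then both $z_j^*$ and $-z_j^*$ belong to $M(x_0)$, and $z_j^*\ne0$. □

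LEMMA 3.2. *Let $C=Y$ be a closed subspace, let $z_1^*,z_2^*\in X^*$, and consider the single inequality*

$$g(x):=\max\{\langle z_1^*,x\rangle,\ (\langle z_2^*,x\rangle_+)^2\}\le0. \tag{3.1}$$

*Then $N_K(0)=Y^\perp+\operatorname{cone}\{z_1^*,z_2^*\}$ and $M(0)=Y^\perp+\operatorname{cone}\{z_1^*\}$.*

*Proof.* Here $K=\{x\in Y:\langle z_1^*,x\rangle\le0,\ \langle z_2^*,x\rangle\le0\}$, so the first formula is the Farkas lemma in $Y$. The second follows from $\partial g(0)=[0,z_1^*]$. □

THEOREM 3.1. *Let $X$ be a Banach space and let $x_0\in K$. Consider the statements:*

(i) (CIS) *satisfies the BCQ relative to $C$ at $x_0$;*

(ii) *$K_S(x_0)=K_L(x_0)$, and $\{C,\hat S_{z^*}:z^*\in D(x_0)\}$ has the strong CHIP at $x_0$;*

(iii) *for every $x\in X$, $x_0\in P_K(x)$ if and only if $J(x-x_0)\cap M(x_0)\ne\emptyset$;*

(iv) *for every $x\in X$, $x_0\in P_K(x)$ if and only if some element of $J(x-x_0)$ agrees on $C-x_0$ with an element of $M(x_0)$.*

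*Then the following assertions hold:*

(1) (i)$\iff$(ii)$\implies$(iii)$\iff$(iv);

(2) *all four statements are equivalent if $L(x_0)$ is resolving;*

(3) *all four statements are equivalent if the system is finite and nondegenerate and every one-dimensional subspace of $X^*$ is resolving.*

*Proof.* We omit the argument $x_0$.

(1) The definitions give $M\subseteq N_{K_L}\subseteq N_{K_S}=N_K$, and the strong CHIP in (ii) says that $N_{K_L}=M$. Thus (ii) implies (i). Conversely, (i) makes all four cones equal. By the bipolar theorem, $N_{K_L}=N_K$ gives $K_L-x_0\subseteq\overline{\operatorname{cone}}(K-x_0)$. Hence $K_L=K_S$, and (ii) holds.

By (2.1) and the inclusion $M\subseteq N_K$, statement (iii) is equivalent to

$$J(u)\cap N_K\neq\emptyset\implies J(u)\cap M\ne\emptyset\qquad\text{for all }u\in X. \tag{3.2}$$

So (i) implies (iii). If $x^*$ agrees with $m^*\in M$ on $C-x_0$, then $x^*-m^*\in N_C$, and therefore $x^*\in M$. This proves (iii)$\iff$(iv).

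(2) Assume (iii) and let $z^*\in N_K$. Choose $u$ satisfying (2.3) with $L=L(x_0)$. Since $L\subseteq N_K$, we have $J(u)\subseteq N_K$. By (3.2), $tz^*+l^*\in M$ for some $t>0$ and $l^*\in L$. As $-l^*\in M$, it follows that $z^*\in M$. Thus (i) holds.

(3) Suppose that (iii) holds and (i) fails. By Lemma 3.1 and Proposition 2.1(a), $L(x_0)$ is resolving. This contradicts (2). □

*Remark* 3.1. (a) By Proposition 2.1(c), assertion (2) contains the equivalence (i)$\iff$(iii) of [11, Theorem 3.1]. Assertion (1) is elementary and is included for completeness; compare [12].

(b) In [11], the family in (ii) is indexed only by the extreme points of the active subdifferentials. This gives the same condition when those subdifferentials are finite-dimensional, but in general all subgradients are needed, even in Hilbert space. On $l^2$, take $C=X$ and $g(x)=x(1)+\sup_{n\ge2}x(n)/n$. The BCQ holds at $0$ by (2.2). The extreme points of $\partial g(0)=e_1+\overline{\operatorname{conv}}\{e_n/n:n\ge2\}$ have finite support, whereas $\partial g(0)$ contains vectors of infinite support. Hence the smaller family fails the strong CHIP.

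From now on, we say that *the equivalence holds* for a system and a set $C$ if (i)–(iv) of Theorem 3.1 are equivalent at every $x_0\in K$.

THEOREM 3.2. *Let $Y$ be a closed subspace of $X$. Consider the statements:*

(a) *$Y^\perp$ is resolving;*

(b) *the equivalence holds for every system whenever $C$ lies in a translate of $Y$;*

(c) *the equivalence holds for every single inequality when $C=Y$;*

(d) *each element of $Y^*$ has an extension in $\mathrm{NA}(X)$, possibly of larger norm.*

*Then* (a)$\implies$(b)$\implies$(c)$\implies$(d), *and the four statements are equivalent if $X$ is smooth.*

*Proof.* Since $Y^\perp\subseteq L(x_0)$, Theorem 3.1(2) gives (a)$\implies$(b). The implication (b)$\implies$(c) is trivial.

If (d) fails, some coset $z^*+Y^\perp$ misses $\mathrm{NA}(X)$; in particular, $z^*\notin Y^\perp$. Apply Lemma 3.2 with $z_1^*=0$ and $z_2^*=z^*$. The set $N_K(0)\setminus M(0)$ consists of the positive multiples of elements of $z^*+Y^\perp$. It is nonempty and meets no $J(u)$. Thus (3.2) holds while the BCQ fails, so (c) fails.

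Finally, (d) says that $\mathrm{NA}(X)+Y^\perp=X^*$. For smooth $X$ this implies (a), by Proposition 2.1(b). □

In the next theorem, the necessity of reflexivity is essentially [11, Example 3.1(b)]. The argument for smoothness is related to [11, Remark 3.1], which concerns an auxiliary lemma of that paper.

THEOREM 3.3. *The following statements are equivalent:*

(a) *$X$ is reflexive and smooth;*

(b) *the equivalence holds for every system and every $C$;*

(c) *the equivalence holds for every single inequality when $C=X$.*

*Proof.* Only (c)$\implies$(a) remains to be proved. Theorem 3.2 with $Y=X$ gives $\mathrm{NA}(X)=X^*$, so $X$ is reflexive by James's theorem [7].

Suppose that $J(v)$ contains distinct elements $a^*,b^*$. Put $z_1^*=(2a^*+b^*)/3$ and $z_2^*=(a^*+2b^*)/3$. These functionals are distinct and have the same nonzero value at $v$, so they are linearly independent. By Lemma 3.2, the inequality (3.1) fails the BCQ relative to $X$ at $0$.

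We check (3.2). If $0\in J(u)$, there is nothing to prove. Suppose that $tw^*\in J(u)$, where $t>0$ and $w^*\in[z_1^*,z_2^*]$. Then $ta^*$ and $tb^*$ have norm $\|u\|$, and a proper convex combination of them takes the value $\|u\|^2$ at $u$. Both therefore lie in $J(u)$, and so $tz_1^*\in J(u)\cap M(0)$. Thus (3.2) holds, contrary to (c). □

THEOREM 3.4. *Consider the statements:*

(a) *every one-dimensional subspace of $X^*$ is resolving;*

(b) *the equivalence holds for every finite nondegenerate system and every $C$;*

(c) *the equivalence holds for every single linear inequality and every $C$;*

(d) *the equivalence holds for every system whenever $C$ lies in a closed hyperplane;*

(e) *every line in $X^*$ meets $\mathrm{NA}(X)$.*

*Then* (a)$\implies$(b)$\implies$(c)$\implies$(e) *and* (a)$\implies$(d)$\implies$(e). *The five statements are equivalent if $X$ is smooth.*

*Proof.* In view of Theorems 3.1(3) and 3.2 and Proposition 2.1(b), it suffices to prove (c)$\implies$(e). Suppose that a line $z^*+\mathbb Rh^*$ misses $\mathrm{NA}(X)$. Then $z^*$ and $h^*$ are linearly independent. Take the inequality $\langle h^*,x\rangle\le0$ and

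$$C=\{x:\ (\langle z^*,x\rangle_+)^2\le\langle h^*,x\rangle\}.$$

A normal to $C$ at $0$ vanishes on $\ker z^*\cap\ker h^*$, so it has the form $az^*+bh^*$. Such a functional is normal exactly when $as+bt\le0$ for all real $s,t$ with $t\ge(s_+)^2$, that is, when $a=0$ and $b\le0$. Hence $M(0)=\mathbb Rh^*$.

On the other hand, $K=\{x\in\ker h^*:\langle z^*,x\rangle\le0\}$, so $N_K(0)=\mathbb Rh^*+\operatorname{cone}\{z^*\}$. The set $N_K(0)\setminus M(0)$ is nonempty and misses $\mathrm{NA}(X)$. Thus (3.2) holds while the BCQ fails. □

COROLLARY 3.1. *Suppose that every one-dimensional subspace of $X^*$ is resolving. Let $C_1,\dots,C_m$ be closed convex sets with nonempty interiors, and let $x_0\in K=C\cap C_1\cap\dots\cap C_m$. Then $\{C,C_1,\dots,C_m\}$ has the strong CHIP at $x_0$ if and only if, for every $x\in X$,*

$$x_0\in P_K(x)\iff J(x-x_0)\cap\Big(N_C(x_0)+\sum_{i=1}^mN_{C_i}(x_0)\Big)\neq\emptyset .$$

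*Proof.* Choose $x_i\in\operatorname{int}C_i$, let $q_i$ be the Minkowski functional of $C_i-x_i$, and put $g_i=q_i(\cdot-x_i)-1$. This system is finite and nondegenerate. By (2.2), its multiplier cone is the displayed sum. Now apply Theorem 3.1(3). □

*Example* 3.1. The hypothesis of Corollary 3.1 does not imply smoothness. Let $e$ be a unit vector in a Hilbert space of dimension at least two, with norm $|\cdot|$. Renorm the space so that its dual ball is

$$B=\{f:\ |f|\le1,\ |\langle f,e\rangle|\le1/2\}.$$

The new norm is not smooth at $e$. If $f\ne0$ and $|\langle f,e\rangle|\le|f|/2$, then $f/|f|$ is the only maximizer of $\langle\cdot,f\rangle$ on $B$, so $J(f)$ consists of one positive multiple of $f$. Every line $z+\mathbb Rh$ not passing through $0$ contains such an $f$: take $f\perp e$ if $\langle h,e\rangle\ne0$, and $f=z+th$ with $t$ large otherwise. For $z\in\mathbb Rh$, (2.3) holds with $u=0$. Hence $\mathbb Rh$ is resolving for every $h\neq0$.

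*Remark* 3.2. For nonsmooth $X$, we do not claim that (a) is necessary in Theorem 3.4, or in Theorem 3.2 when $Y\ne X$.

## 4. Best constrained approximation in $L_1(\mu)$.

In this section $\mu$ is a $\sigma$-finite measure and $X=L_1(\mu)$. For $u\neq0$,

$$J(u)=\{\|u\|\varphi:\ \|\varphi\|_\infty\le1,\ \varphi=\operatorname{sgn}u\text{ a.e. on }\{u\neq0\}\}. \tag{4.1}$$

Following Kingman and Robertson [9], call a closed subspace $Y$ *thin* if each set of positive measure supports a nonzero element of $Y^\perp$. The proof below uses the extreme point argument of Lindenstrauss [14] and [9].

LEMMA 4.1. *If $Y$ is thin, then $Y^\perp$ is resolving.*

*Proof.* Let $z^*\in L_\infty(\mu)$. After scaling, assume that $\|z^*\|_\infty<1$. The intersection of $z^*+Y^\perp$ with the unit ball is nonempty, convex, and weak\* compact, so it has an extreme point $\varphi$.

If $|\varphi|\le1-\varepsilon$ on a set of positive measure, for some $\varepsilon>0$, we could add to and subtract from $\varphi$ a small nonzero element of $Y^\perp$ supported there. Hence $|\varphi|=1$ a.e. Choose $\rho>0$ with $\int\rho\,d\mu=1$. By (4.1), $J(\rho\varphi)=\{\varphi\}\subseteq z^*+Y^\perp$. □

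THEOREM 4.1. *The equivalence holds for every system whenever $C$ lies in a translate of a thin subspace. Moreover, if $\dim L_1(\mu)\ge2$, the following statements are equivalent:*

(a) *$\mu$ is nonatomic;*

(b) *the equivalence holds for every system whenever $\operatorname{span}C$ is finite-dimensional.*

*Proof.* The first assertion follows from Lemma 4.1 and Theorem 3.2. If $\mu$ is nonatomic, the bounded functions supported on a given set of positive measure form an infinite-dimensional space. Every finite-dimensional subspace is then thin, so (a) implies (b).

Suppose that $A$ is an atom. Let $e_1=\chi_A/\mu(A)$, let $e_2$ be a unit vector vanishing on $A$, and put $Y=\operatorname{span}\{e_1,e_2\}$. Choose $z_1^*$ and $z_2^*$ whose values at $(e_1,e_2)$ are $(0,1)$ and $(1/2,1)$, respectively. By Lemma 3.2, the inequality (3.1) fails the BCQ relative to $Y$ at $0$.

Let $u\ne0$ and $\|u\|\varphi\in J(u)\cap N_K(0)$. Then

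$$0\le\langle\varphi,e_1\rangle\le\tfrac12\langle\varphi,e_2\rangle\le\tfrac12 .$$

Since $\langle\varphi,e_1\rangle$ is the value of $\varphi$ on $A$, (4.1) forces $u=0$ on $A$. Consequently $\|u\|(1-\chi_A)\varphi\in J(u)\cap M(0)$. Thus (3.2) holds, and (b) fails. □

*Remark* 4.1. The equivalence also holds for every system in the complex space $L_1(\mathbb T)$ when $C$ lies in the Hardy space $H^1$, which is not reflexive. Indeed, by a theorem of Adamyan, Arov, and Krein, the coset $\psi+H^\infty$ contains a unimodular function whenever $\|\psi\|_\infty<1$ (see [5, Chapter IV, section 4]). Multiplication by $z$ gives the same statement for cosets of $(H^1)^\perp=zH^\infty$. For the pairing $\int\varphi u$ with normalized measure, $J(\bar\varphi)=\{\varphi\}$ whenever $\varphi$ is unimodular. Hence $(H^1)^\perp$ is resolving.

## 5. Best constrained approximation in quasi-reflexive spaces.

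Fix an integer $k\ge1$. We shall construct a norm whose norm-attaining functionals include a surface of codimension $k$ in the dual. The surface oscillates so strongly that no affine subspace of dimension $k$ avoids it.

For a real sequence $\xi$ and a nonempty finite set $A=\{n_1<\dots<n_r\}\subset\mathbb N$, put

$$v_A(\xi)=\sum_{j<r}|\xi(n_{j+1})-\xi(n_j)|^8,\qquad \|\xi\|_V^8=\sup_A\big\{v_A(\xi)+|\xi(\max A)|^8\big\}.$$

Let $V$ be the space of sequences with $\|\xi\|_V<\infty$. It contains the constant sequence $\mathbf 1$, and each $\xi\in V$ has a limit $\xi(\infty)$. The subspace $V_0=\{\xi:\xi(\infty)=0\}$ is the James space with exponent $8$.

We use the following classical facts. The unit vectors form a monotone shrinking basis of $V_0$. Consequently $V_0^*$ is the closed span of the coordinate functionals, and $V_0^{**}=V=V_0\oplus\mathbb R\mathbf1$, the first identification being isometric. See [6] and [15, Proposition 1.b.2 and Example 1.d.2] for exponent $2$; the same proof applies to all exponents in $(1,\infty)$ [4].

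Let $X_k=(V_0^*)^k$ with the sum norm. This space is separable, and $\dim X_k^{**}/X_k=k$. Its dual is $V^k$, with norm $\|f\|_0=\max_i\|f_i\|_V$ and unit ball $B_0$. We regard elements of $X_k$ as functionals on $V^k$, and write $f(\infty)=(f_1(\infty),\dots,f_k(\infty))$.

Let $H=l^2(\{1,\dots,k\}\times\mathbb N)$, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. Define

$$T:V^k\to H,\qquad (Tf)(i,n)=k^{-1/2}2^{-n}f_i(n).$$

The map $T$ is injective, $|Tf|\le\|f\|_0$, and $f\mapsto(Tf,y)$ belongs to $X_k$ for each $y\in H$. Moreover, $T$ is weak\*-to-norm continuous on $B_0$. Thus $Q:=T(B_0)$ is a compact symmetric subset of the unit ball of $H$ containing $0$.

Next we introduce a lacunary series of Weierstrass type. Let $p_1,p_2,\dots$ list all maps $H\to\mathbb R^k$ that select $k$ coordinates, each occurring infinitely often. Put $b_1=10k$ and $b_{j+1}=b_j^5$, and define

$$w_j(y)=|y|\sin\!\big(b_j^{12}\,p_jy/|y|\big),\qquad \sigma(y)=\sum_{j\ge1}b_j^{-4}w_j(y). \tag{5.1}$$

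Here the sine acts coordinatewise and $w_j(0)=0$. We give $\mathbb R^k$ the maximum norm $|\cdot|_\infty$. Then

$$\sigma(ty)=t\sigma(y)\quad(t\in\mathbb R),\qquad|\sigma(y)|_\infty\le\varepsilon|y|,\quad\text{where }\varepsilon=2(10k)^{-4}. \tag{5.2}$$

The theorem of this section rests on four lemmas. All cubes are closed and have sides parallel to the axes.

LEMMA 5.1. *Let $\Sigma$ be the unit sphere of a Euclidean space $E$ of dimension $k+1$. Let $L\subset E$ be a $k$-dimensional subspace, and let $p:E\to\mathbb R^k$ be linear and bijective on $L$. There exist $c,\kappa>0$ with the following property. For every $y_0\in\Sigma$ and $\delta\in(0,c)$, there are a cube $U$ of side $\delta$ and a continuous map $\gamma:U\to\Sigma\setminus L$ such that*

$$p\gamma(s)=s,\qquad|\gamma(s)-y_0|\le\kappa\sqrt\delta\qquad\text{for all }s\in U.$$

*Proof.* Let $v$ be a unit vector spanning $\ker p$, and let $\iota$ be the inverse of the restriction of $p$ to the orthogonal complement of $v$. Let $\Delta$ and $\Delta'$ be the images under $p$ of the unit balls of $E$ and $L$. Then

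$$\Delta'\subseteq\Delta=\{s:|\iota s|\le1\},\qquad p(\Sigma\cap L)=\operatorname{bd}\Delta'.$$

The maps $\gamma_\pm(s)=\iota s\pm(1-|\iota s|^2)^{1/2}v$ send $\Delta$ into $\Sigma$, satisfy $p\gamma_\pm(s)=s$, and are Hölder continuous of order $1/2$. Let $\gamma$ be one of them for which $\gamma(py_0)=y_0$.

Choose $c>0$ with $[-c,c]^k\subseteq\Delta'$, and set

$$U(s)=(1-\delta/c)s+[-\delta/2,\delta/2]^k.$$

By convexity, $U(s)\subseteq\operatorname{int}\Delta$ for $s\in\Delta$, and $U(s)\subseteq\operatorname{int}\Delta'$ for $s\in\Delta'$. All points of $U(s)$ are within $O(\delta)$ of $s$, uniformly for $s\in\Delta$.

If $U(py_0)$ misses $\Delta'$, take $U=U(py_0)$. Otherwise take $U=U(s')$ for some $s'\in U(py_0)\cap\Delta'$. In both cases $U\subseteq\Delta\setminus\operatorname{bd}\Delta'$, so $\gamma(U)$ misses $L$. Also, all points of $U$ are within $O(\delta)$ of $py_0$, and the estimate follows from Hölder continuity. □

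LEMMA 5.2. (a) *For $y,y'$ in the unit ball of $H$,*

$$|\sigma(y)-\sigma(y')|_\infty^8\le|y-y'|^2. \tag{5.3}$$

(b) *Let $L\subset E\subset H$ be subspaces of dimensions $k$ and $k+1$, and let $\ell:E\to\mathbb R^k$ be linear. Then $\sigma(y)=\ell(y)$ for some $y\in E\setminus L$.*

*Proof.* (a) On the unit sphere, $w_j$ is bounded by $1$ and is $b_j^{12}$-Lipschitz. By homogeneity it is $(1+2b_j^{12})$-Lipschitz on $H$. Hence, on the unit ball,

$$|w_j(y)-w_j(y')|_\infty\le\min\{2,\,3b_j^{12}|y-y'|\}\le3b_j^3|y-y'|^{1/4}.$$

Since $3\sum_jb_j^{-1}<1$, (5.3) follows.

(b) The coordinates separate the points of $L$, so some map $p$ in our list is bijective on $L$. Let $j\ge2$ range over the infinitely many indices with $p_j=p$. The constants implied below do not depend on $j$.

On the unit sphere $\Sigma$ of $E$, the map

$$F_j=\sum_{r<j}b_r^{-4}w_r-\ell$$

is odd and has Lipschitz constant at most $\|\ell\|+\sum_{r<j}b_r^8=O(b_j^{8/5})$. By the Borsuk–Ulam theorem, an odd continuous map from a $k$-sphere to $\mathbb R^k$ has a zero. Let $y_j\in\Sigma$ be a zero of $F_j$.

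For large $j$, apply Lemma 5.1 with $y_0=y_j$ and $\delta=3\pi b_j^{-12}$. For $s\in U$ we obtain

$$|F_j(\gamma(s))|_\infty=O(b_j^{8/5}b_j^{-6})=O(b_j^{-22/5}).$$

The terms of (5.1) with index greater than $j$ contribute at most $2b_j^{-20}$. Since $|\gamma(s)|=1$ and $p_j\gamma(s)=s$, it follows that, uniformly on $U$,

$$b_j^4\,(\sigma-\ell)(\gamma(s))=\sin(b_j^{12}s)+O(b_j^{-2/5}). \tag{5.4}$$

Fix $j$ so large that the error in (5.4) is less than $1$. By the choice of $\delta$, the cube $U$ contains a cube

$$b_j^{-12}\prod_{i=1}^k\big[2\pi n_i-\tfrac\pi2,\ 2\pi n_i+\tfrac\pi2\big],\qquad n_i\in\mathbb Z.$$

For each $i$, the $i$th component of (5.4) is negative on the lower $i$th face of this cube and positive on the upper one. By the Poincaré–Miranda theorem, a continuous map with these signs has a zero $s$ in the cube. Take $y=\gamma(s)$. □

We now define the norm, using a quadratic sup-convolution. Write $\sigma=(\sigma_1,\dots,\sigma_k)$ and, for $f\in V^k$, put

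$$\Phi_i(f)=\sup_{y\in Q}\big\{\|f_i-\sigma_i(y)\mathbf1\|_V^8+2(Tf,y)-|y|^2\big\},\qquad\Phi(f)=|Tf|^2+\sum_{i=1}^k\Phi_i(f). \tag{5.5}$$

The function $\Phi$ is convex, weak\* lower semicontinuous, and bounded on bounded sets, hence norm continuous. It is even because $\sigma$ is odd and $Q=-Q$. It is strictly convex because $T$ is injective. Taking $y=0$ gives $\Phi_i(f)\ge\|f_i\|_V^8$, and (5.3) with $y'=0$ gives $\Phi(0)=0$.

Therefore $B=\{f:\Phi(f)\le1\}$ is a weak\* closed, symmetric, convex subset of $B_0$ with $0$ in its norm interior. It is the dual ball of an equivalent norm on $X_k$, and **from now on $X_k$ carries this norm**. The dual sphere $\{\Phi=1\}$ contains no segment, so $X_k$ is smooth.

LEMMA 5.3. *If $f\in V^k$ and $f(\infty)=\sigma(Tf)$, then $f\in\mathrm{NA}(X_k)$.*

*Proof.* The case $f=0$ is trivial, so by (5.2) we may assume that $\Phi(f)=1$. Then $Tf\in Q$.

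It suffices to find a subgradient $x$ of $\Phi$ at $f$ that belongs to $X_k$. Indeed, such an $x$ is nonzero because $\Phi(0)<\Phi(f)$, and $\langle f',x\rangle\le\langle f,x\rangle$ for all $f'\in B$. Thus $\langle f,x\rangle=\|x\|$. The derivative of $|T\cdot|^2$ at $f$ belongs to $X_k$, so we need only treat each $\Phi_i$.

Fix $i$ and put $c=f_i(\infty)=\sigma_i(Tf)$. The function $\Phi_i$ is the supremum of the convex functions

$$\Psi_{A,y}(f')=v_A(f'_i)+|f'_i(\max A)-\sigma_i(y)|^8+2(Tf',y)-|y|^2,$$

where $A\subset\mathbb N$ is nonempty and finite and $y\in Q$. Choose $(A_n,y_n)$ with $\Psi_{A_n,y_n}(f)\to\Phi_i(f)$. After passing to a subsequence, $y_n\to y\in Q$, and either $A_n$ is constant or $\max A_n\to\infty$.

Suppose first that $A_n=A$ for all $n$. Then $\Psi_{A,y}\le\Phi_i$, with equality at $f$. The derivative of $\Psi_{A,y}$ at $f$ is therefore a subgradient of $\Phi_i$. It is a finite combination of coordinate functionals and $(T\cdot,y)$, so it belongs to $X_k$.

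Suppose next that $\max A_n\to\infty$. Then $f_i(\max A_n)\to c$, and

$$v_{A_n}(f_i)=v_{A_n}(f_i-c\mathbf1)\le\|f_i-c\mathbf1\|_V^8.$$

Using (5.3), we get

$$\begin{aligned}\Phi_i(f)&\le\|f_i-c\mathbf1\|_V^8+|\sigma_i(Tf)-\sigma_i(y)|^8+|Tf|^2-|Tf-y|^2\\&\le\|f_i-c\mathbf1\|_V^8+|Tf|^2 .\end{aligned}$$

Hence the supremum in (5.5) is attained at the point $Tf$ of $Q$. In other words,

$$f'\mapsto\|f'_i-c\mathbf1\|_V^8+2(Tf',Tf)-|Tf|^2$$

is a minorant of $\Phi_i$ that agrees with it at $f$. Now $\xi=f_i-c\mathbf1$ belongs to $V_0$. By the Hahn–Banach theorem there is $\eta\in V_0^*$ of norm one with $\eta(\xi)=\|\xi\|_V$. This $\eta$ also has norm one as a functional on $V=V_0^{**}$. Consequently

$$f'\mapsto8\|\xi\|_V^7\,\eta(f'_i)+2(Tf',Tf)$$

is a subgradient at $f$ of the minorant, and hence of $\Phi_i$. It belongs to $X_k$. □

LEMMA 5.4. *Let $\beta(n)=1-1/n$. No nonzero element of $E_0=\{(\lambda_1\beta,\dots,\lambda_k\beta):\lambda_1,\dots,\lambda_k\in\mathbb R\}$ belongs to $\mathrm{NA}(X_k)$.*

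*Proof.* Suppose that $f\in E_0$ attains its norm and $\Phi(f)=1$. Then a nonzero element of $X_k$ is normal to $B$ at $f$. By (2.2), applied in $V^k$, some positive multiple $x$ of this element is a subgradient of $\Phi$ at $f$.

Changing the signs of $f$ and $x$ if necessary, choose $i$ with $\lambda:=\lambda_i=\max_j|\lambda_j|$. We have $\lambda\ge4\varepsilon$. Otherwise $\|f\|_0=2^{1/8}\lambda\le8\varepsilon$, which would give $\Phi(f)\le(k+1)(8\varepsilon)^2+k(9\varepsilon)^8<1$.

If $\xi$ is nondecreasing, $\xi(1)=0$, $\xi(\infty)=\tau\ge2\varepsilon$, and $|c|\le\varepsilon$, then

$$\|\xi-c\mathbf1\|_V^8=\tau^8+(\tau-c)^8. \tag{5.6}$$

Indeed, $v_A(\xi)\le\tau^8$ and $|\xi(\max A)-c|\le\tau-c$, and both bounds are approached by $A=\{1,n\}$ as $n\to\infty$.

For $N\ge2$, let $d_N\in V^k$ have as its $i$th component the indicator of $\{n:n\ge N\}$, the other components being zero. For small $t>0$, depending on $N$, formula (5.6) applies to the $i$th components of both $f$ and $f-td_N$, with $c=\sigma_i(y)$ for any $y\in Q$. Hence

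$$\begin{aligned}-t\langle d_N,x\rangle&\le\Phi(f-td_N)-\Phi(f)\\&\le(\lambda-t)^8-\lambda^8+2(k+1)t|Td_N|+t^2|Td_N|^2 .\end{aligned}$$

Dividing by $t$ and letting $t\downarrow0$ yields

$$\langle d_N,x\rangle\ge8\lambda^7-2(k+1)|Td_N|.$$

But $(d_N)$ is bounded and tends to zero coordinatewise. Thus $\langle d_N,x\rangle\to0$ and $|Td_N|\to0$, a contradiction. □

THEOREM 5.1. *For every $k\ge1$, the separable smooth real Banach space $X_k$ satisfies $\dim X_k^{**}/X_k=k$ and has the following properties:*

(1) *every $k$-dimensional affine subspace of $X_k^*$ meets $\mathrm{NA}(X_k)$;*

(2) *statements* (i)–(iv) *of Theorem* 3.1 *are equivalent whenever $\dim L(x_0)\ge k$; in particular, the equivalence holds for every system whenever $C$ lies in a closed affine subspace of codimension $k$;*

(3) *the equivalence fails for some single inequality and some closed subspace $C$ of codimension $k-1$.*

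*Moreover, in the nonreflexive space $X_1$ the equivalence holds for every finite nondegenerate system and every $C$, and the conclusion of Corollary* 3.1 *is valid.*

*Proof.* (1) Let $L\subset X_k^*$ be a $k$-dimensional subspace and let $z^*\in X_k^*$. If $z^*\in L$, then $z^*+L$ contains $0\in\mathrm{NA}(X_k)$. Otherwise put $E=L\oplus\mathbb Rz^*$. Since $T$ is injective, $\ell(Tf)=f(\infty)$ defines a linear map on $T(E)$. Lemma 5.2(b), applied to $T(L)\subset T(E)$, gives $f\in E\setminus L$ with $f(\infty)=\sigma(Tf)$. By (5.2), every real multiple of $f$ satisfies the same equation. One such multiple lies in $z^*+L$, and it attains its norm by Lemma 5.3.

(2) By (1), smoothness, and Proposition 2.1, every subspace of $X_k^*$ of dimension at least $k$ is resolving. Apply Theorem 3.1(2).

(3) Take a $(k-1)$-dimensional subspace $L$ of $E_0$ and $z^*\in E_0\setminus L$. By Lemma 5.4, $z^*+L$ misses $\mathrm{NA}(X_k)$. The common kernel $Y$ of the elements of $L$ has codimension $k-1$, and $Y^\perp=L$. Thus (d), and hence (c), of Theorem 3.2 fails.

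The last assertion follows from (1) with $k=1$ and Theorem 3.4. □
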